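Claude

*Autonomous unpublished manuscript*

Research Article

# The Projector in Secant Algorithms Has Asymptotically Minimal Size When There Are at Least $\sqrt n$ Degrees of Freedom

Secant algorithms for problems with $n$ variables and $m$ equality constraints describe a null space of dimension $d=n-m$ by the $n$ columns of an orthogonal projector, because a basis cannot in general be chosen continuously. We study spanning matrices that depend continuously on the constraint Jacobian alone and are defined for every Jacobian of full rank. If $d\ge\sqrt n$, every such matrix has at least $n-o(n)$ columns. More precisely, $(p-1)^2$ columns are necessary whenever $p$ is an odd prime, $d\ge p-1$, and $n>(p-1)^2$. The proof rests on a sharp Borsuk–Ulam theorem for the rotation group. For every fixed $d\ge2$, the necessary number of columns tends to infinity with $n$. The same bounds apply to the order of the BFGS matrix in a class of null-space secant algorithms, if the usual local two-step contraction property is required.

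## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } c(x)=0, \tag{1}$$

where $c:\mathbb R^n\to\mathbb R^m$, $m\ge1$, and the number of degrees of freedom $d=n-m$ is at least 2.

Reduced Hessian methods for (1) use a basis of the null space of $\nabla c(x)^T$ and update a matrix of order $d$ [1]. They are attractive when $d$ is much smaller than $n$. However, standard factorizations produce bases that jump [2]. Byrd and Schnabel [3] proved that, apart from exceptional dimensions, no basis is a continuous function on all matrices of full rank.

The secant methods of Fontecilla [4] use a projector in place of a basis. Wang and Cai [5], who developed inexact line search filter versions, identify the continuity of the projector as a main advantage of these methods. The price is a secant matrix of order $n$. Since [3] only excludes $d$ spanning vectors, one may hope to obtain continuity with $d+1$ or $O(d)$ of them. We show that this is impossible.

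Let $\mathcal M_{n,m}$ be the set of real $n\times m$ matrices of rank $m$. Let $\nu(n,m)$ be the least $N$ for which there is a continuous map

$$Z:\mathcal M_{n,m}\to\mathbb R^{n\times N},\qquad \operatorname{range}Z(A)=\ker A^T. \tag{2}$$

The projector gives $\nu(n,m)\le n$. Our results are as follows.

(i) If $p$ is an odd prime, $d\ge p-1$, and $n>(p-1)^2$, then $\nu(n,m)\ge(p-1)^2$. Consequently, $\nu(n,m)\ge n-O(n^{0.7625})$ uniformly for $d\ge\sqrt n$ (Theorem 2).

(ii) For each fixed $d\ge2$, $\nu(n,n-d)\to\infty$ as $n\to\infty$. If $ZZ^T$ is the orthogonal projector and $Z$ has a dimension-free Lipschitz constant on orthonormal matrices, then $\Omega(n)$ columns are necessary for every $d\ge2$ (Theorem 3).

(iii) For the algorithms of Section 2, $\nu(n,m)$ is exactly the least order of the secant matrix for which local two-step contraction holds at all regular solutions. This remains true if discontinuous maps $Z$ are allowed (Theorem 4).

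For example, with 10,001 variables and 9,901 constraints, the null space has dimension 100, but a continuous spanning matrix needs at least 10,000 columns.

These results concern one rule that serves all problems and sees only the current Jacobian. They do not restrict rules that are continuous only near a given matrix, or methods that carry information about a previous basis [2, 3, 6].

By Swan's correspondence [7], $\nu(n,m)$ is also the least number of generators of a stably free module of rank $d$ over the continuous functions on a Stiefel manifold. Thus (ii) shows that stably free modules of rank two can require arbitrarily many generators. Related work treats the free summands of such modules [8, 9] and the generation of projective modules in terms of the dimension of the ring [10]. We know of no earlier lower bound for $\nu$ that is superlinear in $d$.

The main difficulty is that the bundle of null spaces is stably trivial, so its Stiefel–Whitney and Pontryagin classes vanish. We use a high power of a stable cohomotopy Euler class instead. We evaluate it on a space built from the construction of Clark and Ewing [11], with the help of Miller's splitting [12]. The operation $\mathcal P^1$ at odd primes has also been used to count stably trivial bundles in [13].

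Section 2 describes the algorithms. Section 3 proves the lower bounds, Section 4 relates them to local convergence, and Section 5 concludes.

## 2. Algorithms

Write $A(x)=\nabla c(x)$, $g(x)=\nabla f(x)$, $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$, and $P(A)=I-A(A^TA)^{-1}A^T$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$ and $\|\cdot\|_F$.

A *null-space rule of size $N$* is any map $Z:\mathcal M_{n,m}\to\mathbb R^{n\times N}$, continuous or not, such that

$$Z(A)Z(A)^T=P(A). \tag{3}$$

Orthonormal bases are the rules of size $d$, and $Z=P$ is a rule of size $n$.

Smooth rules exist for every $N\ge\nu(n,m)$. To see this, pad a continuous map (2) with zero columns, and approximate it by a smooth map $Z_1$ so closely that $Z_2=PZ_1$ has rank $d$ everywhere. Then $(Z_2Z_2^T+I-P)^{-1/2}Z_2$ satisfies (3).

**Algorithm 1.** Choose a rule $Z$ of size $N$, a point $x_0$, and a symmetric positive definite $H_0\in\mathbb R^{N\times N}$. For $k=0,1,\ldots$, put $Z_k=Z(A_k)$ and compute

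$$\lambda_k=-(A_k^TA_k)^{-1}A_k^Tg_k, \tag{4a}$$

$$u_k=-Z_kH_kZ_k^Tg_k,\qquad v_k=-A_k(A_k^TA_k)^{-1}c_k, \tag{4b}$$

$$x_{k+1}=x_k+u_k+v_k, \tag{4c}$$

$$s_k=Z_k^Tu_k,\qquad y_k=Z_k^T\left[\nabla_x\mathcal L(x_k+u_k,\lambda_k)-\nabla_x\mathcal L(x_k,\lambda_k)\right], \tag{4d}$$

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{4e}$$

If $s_k^Ty_k\le0$, replace (4e) by $H_{k+1}=H_k$.

For $N=d$, this is a reduced Hessian method of the kind studied in [1]. For $Z=P$, it is a full-step secant method of the kind studied in [4, 5], with exact solves and the projected difference $y_k$ of [5, Algorithm 1, Step 10].

## 3. Lower Bound Analysis

In Sections 3.1–3.3, $p$ is an odd prime and

$$r=p-1,\qquad h=p-2,\qquad n=r^2+1.$$

Let $T=SO(2)^{r/2}\subset SO(n)$ act on the first $r$ coordinates, and let $\chi:T\to S^1$ be the projection onto its first factor.

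### 3.1. Preliminaries

Cohomology has coefficients in $\mathbb F_p$, and all spectra are completed at $p$. The spectra between which we compute maps are bounded below and have finite total cohomology. A map between them is an equivalence if it induces an isomorphism in cohomology, and it is zero if it has infinite Adams filtration [14].

For a vector bundle $\xi$ over a space $Y$, the *stable Euler class* is the composite

$$\gamma(\xi):Y^{-\xi}\to\Sigma^\infty Y_+\to S^0,$$

where the first map is induced by the zero section $S^0\to S^\xi$. We use the following standard properties [15].

E1. The class is natural and multiplicative. It vanishes if $\xi$ has a nowhere zero section.

E2. It depends only on the fibrewise $p$-completion of the stable map $S^0\to S^\xi$.

E3. A trivialization of the completed stable spherical fibration $S^\xi$ identifies $\gamma(\xi)$ with a stable cohomotopy class $\theta$ of $Y$, and identifies $\gamma(j\xi)$ with $\theta^j$.

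### 3.2. A Test Space

Let $C\subset S^1$ be the group of roots of unity of $p$-power order. The subgroup $\mu\subset\mathbb Z_p^\times$ of order $r$ acts on $C$ by exponentiation. Define the discrete groups

$$\Gamma_1=C\rtimes\mu,\qquad \Gamma=\Gamma_1^{\,r}\rtimes\Sigma_r,$$

and regard $\Gamma_1$ as the first factor in $\Gamma$.

The subgroup $C\rtimes\{\pm1\}$ acts on $\mathbb R^2$ by rotations and reflections. Induction to $\Gamma_1$ gives a representation $\rho:\Gamma_1\to O(r)$. It maps $C$ into $T$, and $\chi\rho|_C$ is the inclusion $C\subset S^1$. Hence $\Gamma$ acts orthogonally on $\mathbb R^{r^2}$. Adding the determinant as a last coordinate gives a homomorphism $\Gamma\to SO(n)$.

We have $H^*(BC)=\mathbb F_p[x]$ with $|x|=2$. The index $w=r^r\,r!$ of $C^r$ in $\Gamma$ is prime to $p$. Taking invariants, we obtain

$$H^*(B\Gamma_1)=\mathbb F_p[x^r],\qquad H^*(B\Gamma)=\mathbb F_p[\sigma_1,\ldots,\sigma_r], \tag{5}$$

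where $\sigma_j$ is the $j$th elementary symmetric function of $x_1^r,\ldots,x_r^r$. Restriction to $\Gamma_1$ sends $\sigma_1$ to $x^r$ and the other $\sigma_j$ to zero.

Since $\prod_{\omega\in\mu}(1+\omega x)=1-x^r$ and $\mathcal P^1x^r=-x^{2r}$, we also have

$$c_{rj}=(-1)^j\sigma_j,\qquad \mathcal P^1\sigma_1=2\sigma_2-\sigma_1^2. \tag{6}$$

Here $c_i$ denotes the Chern classes of the complexification of $\Gamma\to SO(n)$.

**Lemma 1.** *The map $B\Gamma\to BSO(n)$ factors through a simply connected space $B$ such that $H^*(B)\to H^*(B\Gamma)$ is an isomorphism.*

*Proof.* We use a variant of Quillen's plus construction. The group $C$ is 2-divisible and is inverted by $-1\in\mu$, so $C^r\subset[\Gamma,\Gamma]$. Thus $w$ annihilates $H_1(\Gamma;\mathbb Z)$.

Attach 2-cells to $B\Gamma$ to obtain a simply connected space $B'$. For each new cell, $w$ times its class in $H_2(B',B\Gamma;\mathbb Z)$ lifts to $H_2(B';\mathbb Z)=\pi_2(B')$. Attach a 3-cell along twice this lift, and call the result $B$. The cellular boundary of $(B,B\Gamma)$ is multiplication by $2w$, which is invertible modulo $p$. The map to $BSO(n)$ extends over all the new cells because $\pi_1BSO(n)=0$ and $\pi_2BSO(n)=\mathbb Z/2$. $\square$

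Define the homotopy fibres

$$Y=\operatorname{hofib}(B\Gamma_1\to B),\qquad Y'=\operatorname{hofib}(BC\to B).$$

Both are connected, and $Y'\to Y$ is a covering with group $\mu$.

**Lemma 2.** *There are a spectrum $K$ and a map $\phi:\Sigma^\infty Y\to K$ with the following properties.*

*(a) $H^*(K)$ has a basis $b_2,\ldots,b_r$ with $|b_j|=2rj-1$. For $j<r$, $\mathcal P^1b_j$ is a nonzero multiple of $b_{j+1}$.*

*(b) $H^*(Y)$ is the exterior algebra on $\phi^*b_2,\ldots,\phi^*b_r$.*

*(c) $H^*(Y')=H^*(Y)\otimes\mathbb F_p[x]/(x^r)$.*

*Proof.* By (5), the Eilenberg–Moore spectral sequences [16] of $Y$ and $Y'$ have the second pages

$$\Lambda(\hat\sigma_2,\ldots,\hat\sigma_r),\qquad \Lambda(\hat\sigma_2,\ldots,\hat\sigma_r)\otimes\mathbb F_p[x]/(x^r),$$

where $\hat\sigma_j$ has total degree $2rj-1$. All algebra generators lie in columns $0$ and $-1$, so both sequences collapse. As $p$ is odd, $H^*(Y)$ is exterior on classes of these degrees. Moreover, $x^r=0$ on $Y'$ because this class comes from $B$. This proves (c).

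The image of $\Gamma_1$ in $SO(n)$ acts on only $r+1$ coordinates. Complexification therefore gives a map

$$Y\to V=\operatorname{hofib}(BU(r+1)\to BU(n))\simeq U(n)/U(r+1).$$

The spectral sequence of $V$ has exterior generators $\hat c_i$ for $r+2\le i\le n$. By (6), $\hat c_{rj}$ maps to $\pm\hat\sigma_j$ for $2\le j\le r$.

The Stiefel manifold $V$ contains $\Sigma(\mathbb{CP}^{n-1}/\mathbb{CP}^{r})$. Restriction identifies the indecomposables of $H^*(V)$ with the reduced cohomology of this subspace, and the subspace is a stable retract of $V$ [12]. Its cohomology has the basis $\Sigma t^{i-1}$, $r+2\le i\le n$, where $|t|=2$. At the prime $p$, it splits as a wedge according to the residue of $i$ modulo $r$ [17].

Let $K$ be the summand of residue zero, put $b_j=\Sigma t^{rj-1}$, and let $\phi$ be the resulting map from $Y$. Then (b) holds. Finally, $\mathcal P^1b_j=(rj-1)b_{j+1}=-(j+1)b_{j+1}$, which is nonzero for $j\le p-2$. $\square$

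### 3.3. Nonvanishing of the Euler Class

Let $\xi$ be the bundle over $Y$ associated with $\rho\otimes\mathbb C$. Its real rank is $2r$.

**Lemma 3.** *The completed stable spherical fibration of $\xi$ is trivial. If $\theta:\Sigma^\infty Y\to S^{2r}$ is the class given by E3, then $\mathcal P^1$ is nonzero on the bottom cohomology class of the cofibre of $\theta$.*

*Proof.* The map $Y\to B\to BSO(n)$ is null, so $\rho\oplus\det\rho$ is stably trivial over $Y$. The bundle $2\det\rho$ is pulled back from an oriented bundle over the $\mathbb F_p$-acyclic space $B\mathbb Z/2$. Its completed stable spherical fibration is therefore trivial, and the same follows for $\xi\cong2\rho$. The class $\theta$ is reduced because $\pi_0S^{2r}=0$.

Over $B\Gamma_1$, the cohomological Euler class of $\rho\otimes\mathbb C$ is $-x^r$. By (5) and the Gysin sequence, its sphere bundle has an $\mathbb F_p$-acyclic total space. The homotopy fibre of the map from this total space to $B$ is the sphere bundle $S(\xi)$ over $Y$. The Eilenberg–Moore spectral sequence then gives

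$$H^*(S(\xi))\cong H^*(\Omega B)=\Lambda(\Omega\sigma_1,\ldots,\Omega\sigma_r).$$

By (6), $\mathcal P^1\Omega\sigma_1=2\Omega\sigma_2\ne0$. Thus $\mathcal P^1$ is injective on $H^{2r-1}(S(\xi))$.

The map $\theta$ is the zero section $\Sigma^\infty Y_+\to Y^\xi$ followed by a map $Y^\xi\to S^{2r}$ that represents a Thom class. Passing to cofibres gives a map from $\Sigma\Sigma^\infty S(\xi)_+$ to the cofibre of $\theta$. The bottom class pulls back to a nonzero element of $H^{2r-1}(S(\xi))$, since the coboundary of that element is the Thom class. Hence $\mathcal P^1$ is nonzero on the bottom class. $\square$

**Lemma 4.** *Let $g:K\to S^{2r}$ be a map such that $\mathcal P^1$ is nonzero on the bottom class of its cofibre. Then the smash power $g^{\wedge h}$ is nonzero.*

*Proof.* Let $M$ be the cohomology of the cofibre and $M'=H^*(\Sigma K)$. The extension

$$0\to M'\to M\to H^*(S^{2r})\to0 \tag{7}$$

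defines a class $\varepsilon\in\operatorname{Ext}^1$ over the Steenrod algebra. In the Adams spectral sequence, $g^{\wedge h}$ is represented by $\varepsilon^{\otimes h}\in\operatorname{Ext}^h$, up to sign. We show that this class is nonzero and is not hit by a differential.

Restrict to the Hopf subalgebra $R=\mathbb F_p[D]/(D^p)$ generated by the primitive element $D=\mathcal P^1$. By Lemma 2(a) and the hypothesis, $M$ is a cyclic $R$-module of dimension $p-1$. So we may identify $M$ with $DR$ and $M'$ with $D^2R$. Put $J=R/D^2R$. Then (7) is the pullback of

$$0\to D^2R\to R\to J\to0$$

along the inclusion $\iota:\mathbb F_p=DJ\to J$.

In the stable category of $R$-modules, $\varepsilon$ therefore corresponds to $\iota$, and $\varepsilon^{\otimes h}$ corresponds to $\pm\iota^{\otimes h}:\mathbb F_p\to J^{\otimes h}$. If this injection factored through a free module, its image would lie in $D^{p-1}J^{\otimes h}$. But $D^2J=0$ gives $D^{h+1}J^{\otimes h}=0$, and $h+1=p-1$. Hence $\varepsilon^{\otimes h}\ne0$.

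All modules in (7) are concentrated in degrees divisible by $2r$, and $\varepsilon^{\otimes h}$ has internal degree $t=0$. Over the Steenrod algebra, $\operatorname{Ext}^{s,t}(\mathbb F_p,\mathbb F_p)=0$ unless $t$ is congruent modulo $2r$ to one of $0,\ldots,s$. Indeed, the May spectral sequence has generators of bidegree $(1,2p^i-1)$, and all its other generators have internal degree divisible by $2r$ [14, Section 3.2]. By filtering $(M')^{\otimes h}$, we obtain the same vanishing in our spectral sequence.

A differential $d_i$ hitting $\varepsilon^{\otimes h}$ has $2\le i\le h$ and starts at $(s,t)=(h-i,1-i)$. The residue of $t$ is $2r+1-i>s$, so the source is zero. $\square$

**Lemma 5.** *The power $\theta^h$ is nonzero.*

*Proof.* Let $\phi^{(i)}:\Sigma^\infty Y\to K^{\wedge i}$ be the reduced diagonal followed by $\phi^{\wedge i}$. For $i<p$, averaging over $\Sigma_i$ splits a summand $\operatorname{Sym}^iK$ off $K^{\wedge i}$. Its cohomology is $\Lambda^iH^*(K)$, since $H^*(K)$ lies in odd degrees. The map $\phi^{(i)}$ is invariant under $\Sigma_i$ and so factors through this summand. By Lemma 2(b), these maps form an equivalence

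$$\Sigma^\infty Y\simeq\bigvee_{i=1}^h\operatorname{Sym}^iK. \tag{8}$$

Since $\dim H^*(K)=h$ and $h+1<p$, we have $\operatorname{Sym}^{h+1}K\simeq0$. It follows that $\phi^{(h+1)}=0$, and hence $\phi^{(i)}=0$ for all $i>h$.

By (8), we can write $\theta=\sum_{i=1}^hg_i\phi^{(i)}$ with $g_i:K^{\wedge i}\to S^{2r}$. The terms with $i\ge2$ vanish on the bottom cell $S^{4r-1}$ by connectivity. Thus $g_1$ and $\theta$ agree on that cell, and Lemma 3 shows that $g_1$ satisfies the hypothesis of Lemma 4.

When we expand $\theta^h$, all terms but one factor through some $\phi^{(i)}$ with $i>h$. Therefore

$$\theta^h=g_1^{\wedge h}\phi^{(h)}.$$

Permutations of even-dimensional spheres have degree one, so $g_1^{\wedge h}$ is invariant under $\Sigma_h$. It is nonzero by Lemma 4, and hence nonzero on $\operatorname{Sym}^hK$. By (8), $\phi^{(h)}$ is a split surjection onto this summand. $\square$

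For $\omega\in\mu$, let $L_\omega$ be the complex line bundle over $Y'$ associated with the character $z\mapsto z^\omega$ of $C$. Write $L=L_1$.

**Lemma 6.** *The class $\gamma((r^2-1)L)$ is nonzero.*

*Proof.* The covering $Y'\to Y$ has degree prime to $p$. By the transfer, pullback along it is injective in stable cohomotopy. Lemma 5 thus gives $\gamma(h\xi)\neq0$ over $Y'$, where $\xi=\bigoplus_{\omega\in\mu}L_\omega$.

The fibrewise completion of the circle bundle of $L_\omega$ is the principal $K(\mathbb Z_p,1)$-fibration with class $\omega c_1(L)\in H^2(Y';\mathbb Z_p)$. Multiplication by $\omega$ is a self-equivalence of $K(\mathbb Z_p,2)$, so it identifies the completed circle bundles of $L$ and $L_\omega$. Fibrewise suspension gives a completed equivalence

$$S^L\simeq S^{L_\omega} \tag{9}$$

that has degree $\omega$ and respects the zero sections. By E1 and E2,

$$\gamma(hrL)\ne0. \tag{10}$$

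It remains to add $r-1$ copies of $L$. Put $X_N=(Y')^{-NL}$. Fix a generator $\omega$ of $\mu$ and the deck transformation that pulls $L$ back to $L_\omega$. Together with (9), it induces self-maps $\psi$ of all the $X_N$. They commute with the zero section maps $X_{N+1}\to X_N$ and satisfy $\gamma(NL)\psi=\gamma(NL)$. If $U_N$ is the Thom class of $X_N$ and $a\in H^*(Y)$, then

$$\psi^*(U_Nx^ia)=\omega^{i-N}U_Nx^ia.$$

Consider the cofibre sequence

$$X_{r^2-1}\longrightarrow X_{hr}\overset{\pi}{\longrightarrow}X.$$

In cohomology, the first map is multiplication by $x^{r-1}$. By Lemma 2(c), its kernel is spanned by the classes $U_{hr}x^ia$ with $1\le i\le r-1$. Its cokernel is spanned by the classes $U_{r^2-1}x^ia$ with $0\le i\le r-2$. The eigenvalues of $\psi^*$ on these classes are $\omega^i$ and $\omega^{i+1}$, respectively, and none equals 1.

Extend $\psi$ to a self-map of the cofibre sequence. Then $\Psi=1+\psi+\cdots+\psi^{r-1}$ is nilpotent on $H^*(X)$.

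Suppose that $\gamma((r^2-1)L)=0$. Then $\gamma(hrL)=b\pi$ for some $b:X\to S^0$, and for every $j\ge1$,

$$r^j\gamma(hrL)=\gamma(hrL)\Psi^j=b\Psi^j\pi.$$

The Adams filtration of the right side tends to infinity with $j$. Since $r$ is a $p$-adic unit, $\gamma(hrL)=0$. This contradicts (10). $\square$

**Theorem 1.** *Let $p$ be an odd prime and $r=p-1$. Every continuous map $F:SO(r^2+1)\to\mathbb C^{r^2-1}$ satisfying*

$$F(Qt)=\chi(t)^{-1}F(Q)\qquad\text{for all }t\in T \tag{11}$$

*has a zero. The statement is false with $\mathbb C^{r^2}$ as the target.*

*Proof.* A map without zeros is a nowhere zero section of $r^2-1$ copies of the line bundle associated with $\chi$ over $SO(n)/T\simeq\operatorname{hofib}(BT\to BSO(n))$. The maps $BC\to BT$ and $B\to BSO(n)$ induce a map $Y'\to SO(n)/T$ that pulls this line bundle back to $L$. This contradicts E1 and Lemma 6.

For the last assertion, let $q_1,q_2$ be the first two columns of $Q$. The first $r^2$ coordinates of $q_1+\mathrm iq_2$ satisfy (11). They cannot all vanish, because $q_1$ and $q_2$ are linearly independent. $\square$

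### 3.4. The Number of Columns

From now on, $n$ is again arbitrary.

**Theorem 2.** *If $p$ is an odd prime, $d\ge p-1$, and $n>(p-1)^2$, then*

$$\nu(n,m)\ge(p-1)^2. \tag{12}$$

*Consequently, with $\ell=\min\{d^2,n-1\}$ and an absolute implied constant,*

$$\nu(n,m)\ge\ell-O(\ell^{0.7625}). \tag{13}$$

*In particular, $\nu(n,m)/n\to1$ as $n\to\infty$, uniformly for $d\ge\sqrt n$.*

*Proof.* Let $Z$ be a continuous map (2). For $Q\in SO(n)$, let $A_Q$ consist of the last $m$ columns of $Q$, and define

$$F(Q)=Z(A_Q)^T(q_1+\mathrm iq_2)\in\mathbb C^N. \tag{14}$$

The vector $q_1$ is a nonzero element of the range of $Z(A_Q)$, so $F$ has no zero.

Put $r=p-1$ and restrict $F$ to $SO(r^2+1)\subset SO(n)$. Since $r\le d$, we have $A_{Qt}=A_Q$ for $t\in T$, so (11) holds. Theorem 1 gives $N\ge r^2$.

For all large $z$, the interval $[z-z^{0.525},z]$ contains a prime [18]. Taking $z=\sqrt\ell+1$ and applying (12) yields (13). $\square$

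The next result applies however small $d\ge2$ is.

**Theorem 3.** *Let $d\ge2$.*

*(a) For fixed $d$, $\nu(n,n-d)\to\infty$ as $n\to\infty$.*

*(b) Suppose that a null-space rule of size $N$ satisfies $\|Z(A)-Z(A')\|\le\kappa\|A-A'\|_F$ for all $A,A'$ with orthonormal columns. Then $N\ge(n-1)/(2+2\kappa^2)$.*

*Proof.* (a) We use a theorem of McGibbon [19], which rests on Miller's solution of the Sullivan conjecture. It states that the space of based maps from a connected infinite loop space with torsion fundamental group to the 2-completion of a simply connected finite complex is weakly contractible. It applies to $SO=\bigcup_nSO(n)$.

Suppose that $\nu(n,n-d)\le N$ for infinitely many $n$. By (14) and restriction, there is an $SO(2)$-equivariant map $SO(n)\to\mathbb C^N\setminus\{0\}$ for every $n\ge2$. Consider the bundles

$$E_n=SO(n)\times_{SO(2)}S^{2N+1}\to\mathbb{CP}^N,\qquad 2\le n\le\infty.$$

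Let $\Theta$ be the Thom space of $N$ copies of the Hopf line bundle over $\mathbb{CP}^N$, and let $\Theta'$ be the 2-completion of $\Sigma^2\Theta$. The zero section $\mathbb{CP}^N\to\Theta$ is nonzero in mod 2 cohomology in degree $2N$. Its double suspension thus defines a nonzero element $z\in\pi_2\operatorname{Map}(\mathbb{CP}^N,\Theta')$.

For finite $n$, the pullback of this vector bundle to $E_n$ has a nowhere zero section. Pushing the zero section to infinity along it shows that $z$ vanishes on $E_n$. The groups $\pi_3\operatorname{Map}(E_n,\Theta')$ are finitely generated modules over the 2-adic integers, so their $\lim^1$ is zero. Hence $z$ also vanishes on $E_\infty$.

On the other hand, McGibbon's theorem shows that $\Theta'\to\operatorname{Map}(SO,\Theta')$ is a weak equivalence. By induction over the cells of $\mathbb{CP}^N$, so is $\operatorname{Map}(\mathbb{CP}^N,\Theta')\to\operatorname{Map}(E_\infty,\Theta')$. This contradicts $z\neq0$.

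(b) The map $\Phi(Q)=Z(A_Q)^Tq_1$ takes $SO(n)$ to the unit sphere of $\mathbb R^N$. Its Lipschitz constant in the Frobenius norm is at most $\sqrt{1+\kappa^2}$. Changing the signs of $q_1$ and $q_2$ changes the sign of $\Phi$, so $\Phi$ has mean zero under Haar measure.

In the Frobenius metric, the least positive eigenvalue of the Laplacian on $SO(n)$ is $(n-1)/2$, attained by the matrix entries. The Poincaré inequality gives

$$1=\sum_{i=1}^N\operatorname{Var}\Phi_i\le\frac{2N(1+\kappa^2)}{n-1}.\qquad\square$$

The projector satisfies the hypothesis of (b) with $\kappa=1$. Among rules with this Lipschitz constant, its size is therefore optimal up to a constant factor for every $d\ge2$.

## 4. Convergence Analysis

### 4.1. Assumptions L

L1. The functions $f$ and $c$ have Lipschitz continuous second derivatives near $x^*$.

L2. $c(x^*)=0$, $\nabla_x\mathcal L(x^*,\lambda^*)=0$, and $A_*=A(x^*)$ has rank $m$.

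L3. $W=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ is positive definite on $\ker A_*^T$.

Put $e_k=x_k-x^*$, $P_*=P(A_*)$, $Z_*=Z(A_*)$, and $G_*=(P_*WP_*)^\dagger$, where $\dagger$ denotes the pseudo-inverse. In (4b), $Z_kH_kZ_k^T$ serves as an approximation of $G_*$.

### 4.2. Local Contraction

We call a rule *locally contractive* if the following holds for every problem satisfying Assumptions L, every $\kappa>0$, and every $\beta\in(0,1)$. There is $\epsilon>0$ such that, whenever

$$\|e_0\|\le\epsilon,\qquad\|H_0\|\le\kappa,\qquad\|Z_0H_0Z_0^T-G_*\|\le\epsilon, \tag{15}$$

Algorithm 1 is well defined and $\|e_{k+2}\|\le\beta\|e_k\|$ for all $k\geq0$.

The next lemma adapts the bounded deterioration argument of Broyden, Dennis, and Moré [20]; compare [1, 4].

**Lemma 7.** *Every smooth rule is locally contractive. For sufficiently small $\epsilon$ in (15), we also have $\|e_{k+2}\|=o(\|e_k\|)$.*

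*Proof.* Let $\Pi=Z_*^TZ_*$ and $M=Z_*^TWZ_*+I-\Pi$. Then $\Pi$ is an orthogonal projector, $M$ is positive definite and commutes with $\Pi$, and $G_*=Z_*M^{-1}Z_*^T$. Define

$$E_k=M^{1/2}H_kM^{1/2}-I,\qquad F_k=\Pi E_k\Pi,\qquad w_k=M^{-1/2}Z_*^TWe_k.$$

By (15), $F_0=O(\epsilon)$. The following estimates hold uniformly as long as $e_k$ is small and $\|E_k\|\le\|E_0\|+1$.

We have $Z_k^Tg_k=Z_*^TWe_k+O(\|e_k\|^2)$ and $v_k=-(I-P_*)e_k+O(\|e_k\|^2)$. Since $G_*WP_*=P_*$,

$$e_{k+1}=-G_*W(I-P_*)e_k-Z_*M^{-1/2}F_kw_k+O(\|e_k\|^2).$$

Thus $e_{k+1}=O(\|e_k\|)$ and $(I-P_*)e_{k+1}=O(\|e_k\|^2)$. A second application gives

$$\|e_{k+2}\|=O\left(\|e_k\|^2+\|F_{k+1}w_{k+1}\|\right). \tag{16}$$

By (4d), the pair $(s_k,y_k)$ differs from $(\Pi s_k,M\Pi s_k)$ by $O(\|e_k\|\|s_k\|)$. In particular, $s_k^Ty_k>0$ unless $s_k=0$. Let $\hat s_k$ be the unit vector along $M^{1/2}\Pi s_k$, with $\hat s_k=0$ if $s_k=0$, and put $R_k=I-\hat s_k\hat s_k^T$. Since $R_k$ commutes with $\Pi$, (4e) yields

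$$E_{k+1}=R_kE_kR_k+O(\|e_k\|),\qquad F_{k+1}=R_kF_kR_k+O(\|e_k\|). \tag{17}$$

Assume that $\|e_{i+2}\|\le\beta\|e_i\|$ for $i<k$. Then $\sum_{i\le k+1}\|e_i\|=O(\epsilon)$, uniformly in $k$. By (17), the bound on $E_i$ persists for $i\le k+1$, and $F_{k+1}=O(\epsilon)$. Now (16) gives $\|e_{k+2}\|=O(\epsilon\|e_k\|)$, which closes the induction when $\epsilon$ is small.

From (17), we also have

$$\|F_{k+1}\|_F^2\le\|F_k\|_F^2-\|F_k\hat s_k\|^2+O(\|e_k\|).$$

Summation shows that $F_k\hat s_k\to0$. Since $M^{1/2}\Pi s_k=-(I+F_k)w_k+O(\|e_k\|^2)$ and $\|F_k\|\le1/2$, it follows that $F_kw_k=o(\|e_k\|)$. The last assertion follows from (16). $\square$

**Lemma 8.** *Let $Z$ be any rule of size $N<\nu(n,m)$, and let $\tau>0$. There are a $C^\infty$ problem satisfying Assumptions L, with a strictly convex quadratic objective, and a fixed positive definite $H_0$ with the following property. For some starting points arbitrarily close to $x^*$,*

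$$Z_0H_0Z_0^T=G_*\qquad\text{and}\qquad\|e_2\|>\tau\|e_0\|.$$

*Proof.* Since $d\ge2$, the space $\mathcal M_{n,m}$ is simply connected. If $Z$ were continuous up to sign, it would lift to a continuous rule, contrary to $N<\nu(n,m)$. As $Z$ is bounded, there are matrices $A^{(j)}\to A_*$ in $\mathcal M_{n,m}$ such that

$$Z(A^{(j)})\to Z'\ne\pm Z_*,\qquad Z'Z'^T=P_*.$$

After passing to a subsequence, we may assume that $\|A^{(j)}-A_*\|\le2^{-j^2}$.

There is $z\in\mathbb R^N$ with $Z'z\notin\mathbb RZ_*z$. Otherwise $\ker Z_*\subset\ker Z'$, so $Z'=SZ_*$ for an operator $S$ on $\ker A_*^T$ that preserves every line. Such an operator is scalar, and (3) would force $S=\pm I$.

Choose $b\in\ker A_*^T$ with $b^TZ_*z=0\ne b^TZ'z$, and set

$$H_0=zz^T+\delta I,\qquad G=Z_*H_0Z_*^T,\qquad G'=Z'H_0Z'^T.$$

Then $b^TG'b/b^TGb\to\infty$ as $\delta\downarrow0$. We can thus fix $\delta>0$ and a unit vector $w\in\ker A_*^T$ such that $G'G^\dagger w=\zeta w$ with $\zeta>1+\sqrt2\,\tau$.

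Take a unit vector $a\in\operatorname{range}A_*$, and define

$$W=G^\dagger-G^\dagger wa^T-aw^TG^\dagger+\eta(I-P_*),$$

where $\eta$ is large enough to make $W$ positive definite. Then $G_*=G$ and $P_*W(w+a)=0$.

Let $\varphi$ be a smooth function supported in the unit ball and equal to 1 near the origin. With $t_j=2^{-j}$, put

$$f(x)=\tfrac12x^TWx,\qquad c(x)=A_*^Tx+\sum_{j\ge1}\varphi\Big(\frac{4(x-t_jw)}{t_j}\Big)(A^{(j)}-A_*)^T(x-t_jw).$$

The terms of the sum have disjoint supports, and each of their derivatives decays faster than every power of $t_j$. So $c$ is smooth, and Assumptions L hold at $x^*=0$ with $\lambda^*=0$.

Start from $x_0=t_j(w+a)$. This point makes the angle $\pi/4$ with $w$, so it lies outside all the supports. Hence $Z_0=Z_*$, $u_0=0$, $H_1=H_0$, and $x_1=t_jw$. At $x_1$, we have $c(x_1)=0$ and $A(x_1)=A^{(j)}$. As $j\to\infty$,

$$x_2/t_j\to w-G'Ww=(1-\zeta)w.$$

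Since $\|x_0\|=\sqrt2\,t_j$, the claim follows. $\square$

Lemmas 7 and 8, together with the smooth rules of Section 2 and Theorem 2, give the following result.

**Theorem 4.** *Let $d\ge2$. Algorithm 1 admits a locally contractive null-space rule with secant matrices of order $N$ if and only if $N\ge\nu(n,m)$. For $d\ge\sqrt n$, this requires $N\ge n-O(n^{0.7625})$.*

Lemma 8 disproves the local contraction estimate for smaller rules, even when the initial matrix is exact. It does not assert that their iterates diverge.

## 5. Conclusions

With at least $\sqrt n$ degrees of freedom, the projector used in secant methods has asymptotically the fewest columns among all continuous spanning matrices that depend on the Jacobian alone. When $n=(p-1)^2+1$ for an odd prime $p$ and $d\ge p-1$, at most one of its columns can be saved. Within the class of Algorithm 1, local contraction on all regular problems thus requires a matrix of order almost $n$, even when the reduced Hessian has order only $\sqrt n$.

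For every fixed $d\ge2$, no bounded number of columns suffices. The proof of this fact gives no rate, and we have not determined the order of $\nu(n,m)$ when $d$ is much smaller than $\sqrt n$.

## Data Availability

No data were used in this study.

## References

[1] T. F. Coleman and A. R. Conn, "On the local convergence of a quasi-Newton method for the nonlinear programming problem," *SIAM Journal on Numerical Analysis*, vol. 21, pp. 755–769, 1984.

[2] T. F. Coleman and D. C. Sorensen, "A note on the computation of an orthonormal basis for the null space of a matrix," *Mathematical Programming*, vol. 29, pp. 234–242, 1984.

[3] R. H. Byrd and R. B. Schnabel, "Continuity of the null space basis and constrained optimization," *Mathematical Programming*, vol. 35, pp. 32–41, 1986.

[4] R. Fontecilla, "Local convergence of secant methods for nonlinear constrained optimization," *SIAM Journal on Numerical Analysis*, vol. 25, pp. 692–712, 1988.

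[5] Z. Wang and L. Cai, "A class of inexact secant algorithms with line search filter method for nonlinear programming," *Mathematical Problems in Engineering*, vol. 2021, 2021.

[6] P. E. Gill, W. Murray, M. A. Saunders, G. W. Stewart, and M. H. Wright, "Properties of a representation of a basis for the null space," *Mathematical Programming*, vol. 33, pp. 172–186, 1985.

[7] R. G. Swan, "Vector bundles and projective modules," *Transactions of the American Mathematical Society*, vol. 105, pp. 264–277, 1962.

[8] R. W. Swift, "Free summands of stably free modules," *Canadian Mathematical Bulletin*, vol. 25, no. 3, 1982.

[9] B. Williams and W. S. Gant, "Free summands of stably free modules," arXiv:2409.15445, 2024.

[10] A. Asok, M. Opie, B. Shin, and T. Syed, "Efficient generation of projective modules: a motivic view," arXiv:2510.13687, 2025.

[11] A. Clark and J. Ewing, "The realization of polynomial algebras as cohomology rings," *Pacific Journal of Mathematics*, vol. 50, pp. 425–434, 1974.

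[12] H. Miller, "Stable splittings of Stiefel manifolds," *Topology*, vol. 24, pp. 411–419, 1985.

[13] H. Chatham, Y. Hu, and M. Opie, "Enumerating stably trivial vector bundles with higher real K-theory invariants," arXiv preprint, 2024.

[14] D. C. Ravenel, *Complex Cobordism and Stable Homotopy Groups of Spheres*, 2nd edition, AMS Chelsea, 2004.

[15] M. C. Crabb and I. M. James, *Fibrewise Homotopy Theory*, Springer, 1998.

[16] J. McCleary, *A User's Guide to Spectral Sequences*, 2nd edition, Cambridge University Press, 2001.

[17] M. Mimura, G. Nishida, and H. Toda, "Localization of CW-complexes and its applications," *Journal of the Mathematical Society of Japan*, vol. 23, pp. 593–624, 1971.

[18] R. C. Baker, G. Harman, and J. Pintz, "The difference between consecutive primes, II," *Proceedings of the London Mathematical Society*, vol. 83, pp. 532–562, 2001.

[19] C. A. McGibbon, "Infinite loop spaces and Neisendorfer localization," *Proceedings of the American Mathematical Society*, vol. 125, pp. 309–313, 1997.

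[20] C. G. Broyden, J. E. Dennis, and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods," *Journal of the Institute of Mathematics and Its Applications*, vol. 12, pp. 223–245, 1973.
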